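\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sat}{\mathcal{S}}
\newcommand{\NS}{\mathcal{N}}
\newcommand{\Om}{\mathcal{O}}
\newcommand{\Dat}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}

\title{Regularized Muon at any learning rate:\\ The inverse-margin threshold for separable linear classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When Muon fits a fixed batch at a very large learning rate, increasing its Newton--Schulz regularizer has been observed to replace recurring loss spikes by a single transient. We determine, up to a constant factor, how much regularization guarantees convergence for the soft-sign model of Muon on multiclass linear classification with the cross-entropy loss. For normalized data separable with margin $\gamma$, a regularizer $\eps\ge C/\gamma$ suffices \emph{for every constant learning rate $\alpha$, every momentum $\beta<1$ and every batch size}. On a finite dataset the loss is then almost surely $O(1/k)$, and with full batches it increases only finitely many times. The order $1/\gamma$ is necessary: for small $\gamma$ and any $\eps\le c/\gamma$, there are twelve samples in $\R^3$ and a choice of $(\alpha,\beta)$ for which the heavy-ball version has a periodic orbit that misclassifies a third of the data at every step. The convergence results also cover Nesterov momentum and, under an additional $\beta$-dependent lower bound on the regularizer, the Newton--Schulz implementation itself. The proof writes Muon as a perturbed perceptron and bounds the total perturbation by the energy that momentum dissipates.
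\end{abstract}

\section{Introduction}

Optimizers that treat the weights of a neural network as matrices are now widely used to train transformers. Muon \citep{jordan} accumulates gradients in a momentum matrix, divides it by its norm plus a regularizer, and applies a few Newton--Schulz steps to push its singular values toward one.

De Oliveira, Jatkar, Vicinansa and Sontag \citep{source} showed that this regularizer changes the dynamics. They model it by a matrix soft sign, and prove convergence of the resulting \emph{Soft Muon} for proper smooth losses with a unique minimizer and a Polyak--\L{}ojasiewicz inequality, when the learning rate is small and the momentum is below $1/\sqrt2$. Their nanoGPT experiment points well beyond this theorem. They overfit one batch at a hundred times the baseline learning rate. With a small regularizer the loss spikes repeatedly; with a larger one it overshoots once and then descends. This suggests a question: \emph{can a fixed amount of regularization make Muon converge no matter how the learning rate and momentum are chosen, and how much is needed?}

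Existing analyses of Muon address different regimes. Stationarity guarantees for finite Newton--Schulz iterations use tuned or decreasing learning rates \citep{peng,wang26,litan}. Constant learning rates have been studied on quadratics and near a minimizer \citep{jawanpuria,beretti}, where curvature limits the step. For separable classification, Fan, Schmidt and Thrampoulidis \citep{fan} prove spectral margin maximization with decreasing learning rates, and Wu, Mansouri and Zhu \citep{wumz} study when this bias is lost. On the negative side, exact-polar Muon need not converge on convex Lipschitz functions \citep{parshakova}, like sign descent \citep{karimireddy}.

The closest positive results concern gradient descent without momentum. On separable logistic regression it converges at every constant step size \citep{wbl,wbty}, and at large steps it behaves like the perceptron \citep{novikoff,tyurin}. The analysis of momentum on separable data in \citep{wangmom} restricts the step size. The large-step arguments use that each update is a nonnegative combination of the signed samples, so that it makes progress along a separating direction. Orthogonalization destroys this property.

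In this paper we answer the question for linear classifiers on normalized data with margin $\gamma$. If the regularizer of Soft Muon is at least $C/\gamma$, the expected cumulative classification error grows at most logarithmically, for all learning rates, momenta and batch sizes (Theorem~\ref{thm:mistakes}). On a finite dataset the last iterate then has loss $O(1/k)$ almost surely, and the full-batch loss is eventually decreasing (Theorem~\ref{thm:last}). Both theorems extend to the Newton--Schulz implementation under a further condition that depends on the momentum. To our knowledge these are the first convergence guarantees for Muon in which a fixed regularizer admits arbitrarily large constant learning rates.

Conversely, for small $\gamma$ and a regularizer below $c/\gamma$, heavy-ball Soft Muon can cycle forever from a suitable initial state (Theorem~\ref{thm:cycle}). The threshold for convergence uniformly over learning rate, momentum and initial state therefore has order $1/\gamma$. Proofs are collected in the appendix.

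\section{Problem Setup and Preliminary Analysis}

We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the Frobenius norm and inner product, and $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ for the nuclear and spectral norms.

Samples $(a,y)$ follow a distribution $\Dat$ on $\R^d\times\{1,\dots,m\}$, with $m\ge2$. Put $Z_i=(e_y-e_i)a^\top$. The weights $x\in\R^{m\times d}$ assign to class $i$ the probability $p_i\propto e^{-\ip{x}{Z_i}}$, and the objective is the cross-entropy
\[
 f(x)=\E_\Dat\,\ell(x;a,y),\qquad \ell(x;a,y)=-\log p_y=\log\sum_{i=1}^m e^{-\ip{x}{Z_i}}.
\]
We say that the data have \emph{margin} $\gamma>0$ if there is $\bar x$ with $\|\bar x\|=1$ such that, on the support of $\Dat$,
\begin{equation}\label{eq:margin}
 \|a\|\le 1/\sqrt2,\qquad \ip{\bar x}{Z_i}\ge\gamma\quad\text{for all }i\ne y.
\end{equation}
The normalization gives $\|Z_i\|=\|Z_i\|_*\le1$ and $\gamma\le1$. Let $q(x)=\E_\Dat(1-p_y)$, and let $\err(x)$ be the probability that $\ip{x}{Z_i}\le0$ for some $i\ne y$. Then $\err(x)\le2q(x)$.

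At step $k$ a \emph{batch} is drawn. This is a random probability measure on the support of $\Dat$ whose conditional mean, given the past, is $\Dat$. The definition includes independent minibatches of any size and the full batch. Let $G_k$ and $q_k$ be the batch averages of $\nabla\ell$ and $1-p_y$ at $x_k$. Since $\nabla\ell=-\sum_{i\ne y}p_iZ_i$,
\begin{equation}\label{eq:grad}
 \|G_k\|\le\|G_k\|_*\le q_k\le1,\qquad \ip{G_k}{\bar x}\le-\gamma q_k.
\end{equation}

\subsection{Muon formulations}

Fix $\alpha>0$ and $\beta\in[0,1)$, and write $b=1-\beta$. For $k\ge0$ consider
\begin{subequations}\label{eq:muon}
\begin{align}
 B_k&=\beta B_{k-1}+G_k,\\
 M_k&=B_k\quad\text{(heavy ball)}\qquad\text{or}\qquad M_k=\beta B_k+G_k\quad\text{(Nesterov)},\\
 x_{k+1}&=x_k-\alpha O_k,\qquad O_k=\Om(M_k).
\end{align}
\end{subequations}
An initial state $(x_0,B_{-1})$ is \emph{admissible} if $\|B_{-1}\|\le1/b$; the weights $x_0$ are arbitrary. Both $B_{-1}=0$ and $B_{-1}=\nabla f(x_0)/b$ are admissible. By induction, admissibility gives $\|B_k\|,\|M_k\|\le1/b$ for all $k$.

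Following \citep{source}, we speak of \emph{Soft Muon} and \emph{canonical Muon} when $\Om$ is, respectively,
\[
 \Sat(X,\eps)=(XX^\top+\eps^2I)^{-1/2}X
 \qquad\text{or}\qquad
 \NS(X)=\varphi\Big(\frac{X}{\|X\|+\delta}\Big).
\]
Here $\varphi$ is any odd polynomial with $\varphi'(0)>0$, applied to the singular values. The five-fold tuned quintic of \citep{jordan} is an example. For canonical Muon we set $\eps:=\delta/\varphi'(0)$, so that both maps have slope $1/\eps$ at the origin. \emph{Ideal Muon} uses the exact polar factor and corresponds to $\eps=0$. Our regularizer acts on the summed momentum $B_k$. In terms of the averaged momentum $bB_k$ used in \citep{source}, it equals $b\eps$.

\subsection{Why is a bounded preconditioner not enough?}

Gradients of the cross-entropy are bounded, so for fixed $\beta$ and $\eps>0$ the preconditioner $(M_kM_k^\top+\eps^2I)^{1/2}$ is bounded above and below. This holds also on the cycles of Section~\ref{sec:cycle}, so it cannot imply convergence at large learning rates. Moreover, its condition number over admissible states is unbounded as $\beta\to1$.

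We use a different property: the deviation of the update from a linear one is controlled by a \emph{kinetic energy}. For Soft and canonical Muon respectively, define
\[
 K(X)=\sum_i\Big(\sqrt{\sigma_i(X)^2+\eps^2}-\eps\Big)
 \qquad\text{and}\qquad K(X)=\frac{\|X\|^2}{2\eps}.
\]
Kinetic energies of this kind come from Hamiltonian descent \citep{maddison}. Spectral potentials have been used to analyze Muon in \citep{chen,litsuchiya}.

\begin{proposition}\label{prop:K}
Let $\eps>0$. In both cases $K$ is convex, $\nabla K$ is $1/\eps$-Lipschitz, and
\begin{gather}
 0\le K(X)\le\frac{\|X\|^2}{2\eps},\qquad \|X\|\le K(X)+\eps,\qquad K(X+Y)\le2K(X)+\frac{\|Y\|^2}{\eps},\label{eq:K1}\\
 \max\big\{\|X-\eps\Om(X)\|,\ \ip{\Om(X)}{X},\ \eps\|\Om(X)\|^2\big\}\le c_0K(X),\qquad \|\Om(X)\|_{\rm op}\le c_0.\label{eq:K2}
\end{gather}
Moreover, $\|\Om(X)-\nabla K(X)\|\le\iota$ whenever $\|X\|\le1/b$. For Soft Muon, $c_0=2$ and $\iota=0$. For canonical Muon, $c_0\ge1$ depends only on $\varphi$, and $\iota=c_0/(b\eps)^2$.
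\end{proposition}

\section{Muon and the perceptron}

The following change of variables adapts the usual auxiliary sequence for the heavy-ball method \citep{ghadimi}.

\begin{proposition}\label{prop:z}
Let $\theta=\beta$ for heavy-ball momentum and $\theta=\beta^2$ for Nesterov momentum. Put
\[
 h=\frac{\alpha}{b\eps},\qquad z_k=\frac{x_k}{h}-\theta B_{k-1},\qquad R_k=M_k-\eps O_k.
\]
Then $z_{k+1}=z_k-G_k+bR_k$.
\end{proposition}

By \eqref{eq:grad}, the term $-G_k$ moves $z_k$ by at least $\gamma q_k$ along $\bar x$. The perturbation $bR_k$ can undo this progress, and at a single step it can be much larger. However, its norm is at most $c_0bK(M_k)$, which is comparable to the energy that momentum decay removes in that step. Convexity shows that Soft Muon creates only $O(q_k/\eps)$ energy per step in expectation, \emph{whatever $\alpha$ and $\beta$ are}. Over many steps the competition is thus between $\gamma\sum q_k$ and $\eps^{-1}\sum q_k$. This leads to the condition
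\begin{equation}\label{eq:cond}
 \eps\ge\frac{C_0}{\gamma}\quad\text{(Soft Muon)},\qquad\qquad
 \eps\ge C_0\max\Big\{\frac1\gamma,\frac1{(1-\beta)\sqrt\gamma}\Big\}\quad\text{(canonical Muon)}.
\end{equation}

\begin{theorem}\label{thm:mistakes}
There are constants $C_0,C\ge1$, universal for Soft Muon and depending only on $\varphi$ for canonical Muon, with the following property. Let the data have margin $\gamma$, let $\alpha>0$ and $\beta\in[0,1)$, and assume \eqref{eq:cond}. Then for either type of momentum, every admissible initial state and every $T\ge1$,
\begin{equation}\label{eq:mistakes}
 \sum_{k<T}\E\,q(x_k)\le\frac C\gamma\Big(\eps+\|B_{-1}\|_*+\frac{f(x_0)+b\eps\|x_0\|}{\alpha}\Big)+\frac{C\,b\eps\log(emT)}{\alpha\gamma^2}.
\end{equation}
\end{theorem}

The constants do not depend on the dimensions, the number of samples or the batch size, and the bound improves as $\alpha$ grows. At large learning rates it has the order of Novikoff's mistake bound for the perceptron \citep{novikoff}.

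\begin{corollary}\label{cor:novikoff}
Let the data have margin $\gamma$. Run Soft Muon from $x_0=B_{-1}=0$ with $\eps=C_0/\gamma$, any $\beta\in[0,1)$ and any $\alpha\ge\log(emT)/\gamma$. Then $T^{-1}\sum_{k<T}\E\err(x_k)\le C'/(\gamma^2T)$ for a universal constant $C'$.
\end{corollary}

The two conditions in \eqref{eq:cond} describe different regimes. For Soft Muon, singular values of $M_k$ may exceed $\eps$ by an arbitrarily large factor when $\beta$ is close to one, so the result includes saturated updates. The map $\NS$ need not be the gradient of a convex function, and the extra condition keeps its input in the range where it is close to linear.

\subsection{Why the spikes stop}

Theorem~\ref{thm:mistakes} leaves room for infinitely many rare spikes. It does force the trajectory to visit states where both the loss and the momentum are very small. The curvature of the cross-entropy is at most its value, so at such states any given learning rate is stable. This yields convergence of the whole sequence of losses.

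\begin{theorem}\label{thm:last}
Under the assumptions of Theorem~\ref{thm:mistakes}, let $\Dat$ be uniform on a finite dataset. Then, almost surely,
\[
 \limsup_{k\to\infty}\;k\,f(x_k)\le\frac{(1-\beta)\,\eps}{\alpha\gamma^2}.
\]
In particular, every sample is correctly classified from some step on. With full batches, $f(x_{k+1})<f(x_k)$ for all but finitely many $k$.
\end{theorem}

The division into an oscillatory phase and a stable phase follows the analysis of gradient descent in \citep{wbty}. The new step is to show that orthogonalization and momentum cannot prolong the first phase indefinitely. The next section shows that, with too little regularization, they can.

\section{A cycle below the threshold}\label{sec:cycle}

\begin{theorem}\label{thm:cycle}
There is a universal $c>0$ such that the following holds whenever $0<1-\beta\le c$ and $0\le\eps\le c/\sqrt{1-\beta}$. For every sufficiently large $\alpha$ there is a dataset of twelve samples in $\R^3$, with four classes and margin at least $c\sqrt{1-\beta}$, on which full-batch heavy-ball Soft Muon (ideal Muon if $\eps=0$) has a periodic orbit. All states of the orbit are admissible, and each misclassifies exactly four samples.
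\end{theorem}

Call $\eps$ \emph{safe for $\gamma$} if full-batch heavy-ball Soft Muon satisfies $f(x_k)\to0$ for every finite dataset with margin $\gamma$, every $\alpha>0$, every $\beta\in[0,1)$ and every admissible initial state.

\begin{corollary}\label{cor:threshold}
There are universal constants $c_1,C_0>0$ such that, for $0<\gamma\le c_1$, every $\eps\ge C_0/\gamma$ is safe and no $\eps\le c_1/\gamma$ is safe.
\end{corollary}

\subsection{How the cycle works}

A symmetry among the four classes reduces the iteration to three scalar weights. The samples form three groups, which are misclassified in turn for $n\asymp b^{-1/2}$ steps each. Up to scale and an additive constant, each coordinate of $-B_k$ rises from $0$ to $n$, falls back to $0$, and rests for $n$ steps. This profile has mean $n/3$ and median about $n/4$.

A linear update has zero net displacement when the \emph{mean} of the momentum vanishes, which a positive margin forbids. A saturated update has zero net displacement when the \emph{median} approximately vanishes. The mean is then about $n/12$, which accommodates a margin of order $bn\asymp\sqrt b$. The soft sign is saturated along most of the profile as long as $\eps\ll n\asymp1/\gamma$. The strategy of prescribing a cycle and then fitting the objective to it is borrowed from Goujaud, Taylor and Dieuleveut \citep{goujaud}.

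\section{Conclusion}

On separable linear classification, a soft-sign regularizer of order $1/\gamma$ removes every restriction on the learning rate, momentum and batch size of Muon. For heavy-ball momentum no smaller order does so. This gives a setting in which both behaviors seen in the fixed-batch experiment of \citep{source}, persistent oscillation and a finite transient, can be proved.

The results do not cover transformers, and the constants are not optimized. The threshold is a worst case over $\beta$ and over initial states. We do not claim that the cycle is attracting or that it is reached from zero momentum. The exact threshold for a fixed $\beta$, and lower bounds for Nesterov momentum and canonical Muon, remain open.

\begin{thebibliography}{99}\small
\bibitem{beretti} T.~Beretti, S.~Dereich, T.~Do, A.~Jentzen. Optimal higher order convergence rates for the MUON optimizer. arXiv:2611.15825, 2026.
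\bibitem{chen} L.~Chen, J.~Li, Q.~Liu. Muon optimizes under spectral norm constraints. arXiv:2506.15054, 2025.
\bibitem{source} A.~C.~B.~de Oliveira, D.~D.~Jatkar, G.~S.~Vicinansa, E.~D.~Sontag. Convergence guarantees for Muon: New parameter regimes and generalizations. arXiv:2609.30546, 2026.
\bibitem{fan} C.~Fan, M.~Schmidt, C.~Thrampoulidis. Implicit bias of spectral descent and Muon on multiclass separable data. NeurIPS, 2025.
\bibitem{ghadimi} E.~Ghadimi, H.~R.~Feyzmahdavian, M.~Johansson. Global convergence of the heavy-ball method for convex optimization. European Control Conference, 2015.
\bibitem{goujaud} B.~Goujaud, A.~Taylor, A.~Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
\bibitem{jawanpuria} P.~Jawanpuria, B.~Garai, B.~Mishra. Constant step sizes for Muon-type spectral optimizers on strongly convex quadratics. arXiv:2610.27747, 2026.
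\bibitem{jordan} K.~Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
\bibitem{karimireddy} S.~P.~Karimireddy, Q.~Rebjock, S.~Stich, M.~Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.
\bibitem{lewis} A.~S.~Lewis. The convex analysis of unitarily invariant matrix functions. \emph{J. Convex Anal.} 2:173--183, 1995.
\bibitem{litsuchiya} M.~Li, T.~Tsuchiya. Muon with finite Newton--Schulz: The smoothing benefit in nonsmooth nonconvex optimization. arXiv:2608.26288, 2026.
\bibitem{litan} P.~Li, V.~Y.~F.~Tan. Last-iterate stationarity of Muon with finitely many Newton--Schulz iterations. arXiv:2610.34158, 2026.
\bibitem{maddison} C.~J.~Maddison, D.~Paulin, Y.~W.~Teh, B.~O'Donoghue, A.~Doucet. Hamiltonian descent methods. arXiv:1809.05042, 2018.
\bibitem{novikoff} A.~B.~J.~Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.
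\bibitem{parshakova} T.~Parshakova, A.~Khaled, M.~Crawshaw, G.~Garrigos, R.~M.~Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.
\bibitem{peng} H.~Peng, H.~Wang, Y.~Yu. Convergence of practical Muon with finite Newton--Schulz iterations and Nesterov momentum. arXiv:2609.39595, 2026.
\bibitem{tyurin} A.~Tyurin. From logistic regression to the perceptron algorithm: Exploring gradient descent with large step sizes. AAAI, 2025.
\bibitem{wangmom} B.~Wang et al. Does momentum change the implicit regularization on separable data? NeurIPS, 2022.
\bibitem{wang26} H.~Wang, Y.~Wu, M.~Liwang, X.~Yi, Y.~Hong. Convergence of practical Muon. arXiv:2609.33152, 2026.
\bibitem{wbty} J.~Wu, P.~L.~Bartlett, M.~Telgarsky, B.~Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. COLT, 2024.
\bibitem{wbl} J.~Wu, V.~Braverman, J.~D.~Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. NeurIPS, 2023.
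\bibitem{wumz} Y.~Wu, M.~Mansouri, Z.~Zhu. From spectral to Frobenius: When Muon loses its spectral implicit bias. arXiv:2610.20112, 2026.
\end{thebibliography}

\appendix
\section{Proofs of the results}

\subsection{Proof of Proposition \ref{prop:K}}

\paragraph{Statement.} The function $K$ is convex with $1/\eps$-Lipschitz gradient, \eqref{eq:K1} and \eqref{eq:K2} hold, and $\|\Om-\nabla K\|\le\iota$ on the ball of radius $1/b$.

\begin{proof}
\emph{Soft Muon.} If $\psi$ is even, convex and differentiable, then $X\mapsto\sum_i\psi(\sigma_i(X))$ is convex and differentiable, and its gradient applies $\psi'$ to the singular values \citep{lewis}. Apply this to $\psi(\sigma)=\sqrt{\sigma^2+\eps^2}-\eps$ and to $\sigma^2/(2\eps)-\psi(\sigma)$. Both $K$ and $\|\cdot\|^2/(2\eps)-K$ are convex, so $\nabla K=\Sat(\cdot,\eps)$ is $1/\eps$-Lipschitz.

Write $r=\sqrt{\sigma^2+\eps^2}$ for $\sigma\ge0$. From $\psi=\sigma^2/(r+\eps)$ we get $\psi(\sigma)\le\sigma^2/(2\eps)$ and $\psi(2\sigma)\le4\psi(\sigma)$. Hence
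\[
K(X+Y)\le\tfrac12K(2X)+\tfrac12K(2Y)\le2K(X)+\|Y\|^2/\eps.
\]
From $\sigma^2=\psi^2+2\eps\psi$ we get $\|X\|^2\le(K(X)+\eps)^2$. Finally, \eqref{eq:K2} follows from
\[
 \sigma-\frac{\eps\sigma}{r}=\frac\sigma r\,\psi\le\psi,\qquad
 \frac{\eps\sigma^2}{r^2}\le\frac{\sigma^2}{r}\le2\psi,\qquad\frac\sigma r\le1.
\]

\emph{Canonical Muon.} The claims about the quadratic $K$ are immediate. Let $A=\varphi'(0)$, and choose $C_\varphi$ with $|\varphi(\sigma)-A\sigma|\le C_\varphi\sigma^2$ on $[0,1]$. The matrix $Y=X/(\|X\|+\delta)$ has $\|Y\|\le\min\{1,\|X\|/\delta\}$ and $\|Y-X/\delta\|\le\|X\|^2/\delta^2$. Therefore
\[
 \|\NS(X)-X/\eps\|\le(A+C_\varphi)\frac{\|X\|^2}{\delta^2},\qquad
 \|\NS(X)\|\le(A+C_\varphi)\min\Big\{1,\frac{\|X\|}\delta\Big\}.
\]
Since $\delta=A\eps$ and $\nabla K(X)=X/\eps$, the remaining claims follow.
\end{proof}

\subsection{Proof of Proposition \ref{prop:z}}

\paragraph{Statement.} For both types of momentum, $z_{k+1}=z_k-G_k+bR_k$.

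\begin{proof}
The momentum recursion gives $bB_k=G_k-\beta(B_k-B_{k-1})$, and hence $b(\beta B_k+G_k)=G_k-\beta^2(B_k-B_{k-1})$. In both cases $bM_k=G_k-\theta(B_k-B_{k-1})$. Substitute this into $(x_{k+1}-x_k)/h=-b\eps O_k=-bM_k+bR_k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mistakes}}

\paragraph{Statement.} Under \eqref{eq:margin} and \eqref{eq:cond}, the bound \eqref{eq:mistakes} holds from every admissible initial state.

\begin{proof}
The constants $C_1,C_2,\dots$ below depend only on $c_0$. All random variables up to time $T$ are bounded. Write $K_k=K(B_k)$ and
\[
 S=\sum_{k<T}q_k,\qquad Q=\E S=\sum_{k<T}\E\,q(x_k),\qquad
 E_0=\frac{f(x_0)}\alpha+K_{-1},\qquad \kappa=\frac2\eps+\iota,
\]
\[
 \Lambda=\max_{-1\le j<T}K_j+b\sum_{k<T}K(M_k).
\]
By Proposition~\ref{prop:K},
\begin{equation}\label{eq:Lam}
 \max_{-1\le j<T}\|B_j\|\le\Lambda+\eps,\qquad b\sum_{k<T}\|R_k\|\le c_0\Lambda.
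\end{equation}

\emph{Step 1: energy.} Let $k\ge1$. The difference $B_k-M_{k-1}$ is $G_k-bB_{k-1}$ for heavy-ball momentum and $G_k-G_{k-1}$ for Nesterov momentum. Its norm is at most $2$, so $\|\nabla K(B_k)-O_{k-1}\|\le\kappa$. Convexity of $K$ and $K(0)=0$ give
\[
 K_k\le K(\beta B_{k-1})+\ip{\nabla K(B_k)}{G_k}\le\beta K_{k-1}+\ip{O_{k-1}}{G_k}+\kappa q_k.
\]
Put $D_k=\ip{O_{k-1}}{G_k-\nabla f(x_k)}$. Since $\alpha O_{k-1}=x_{k-1}-x_k$ and $f$ is convex,
\[
 K_k-K_{k-1}+bK_{k-1}\le\frac{f(x_{k-1})-f(x_k)}\alpha+D_k+\kappa q_k.
\]
Also $K_0\le2K_{-1}+q_0/\eps$ by \eqref{eq:K1}. Summing and using $f\ge0$, we obtain for $0\le j<T$
\[
 K_j+b\sum_{k=0}^{j-1}K_k\le\Gamma:=2E_0+\kappa S+\max_{0\le i<T}\Big|\sum_{k=1}^iD_k\Big|.
\]
Thus $\max_jK_j\le\Gamma$ and $b\sum_{k<T}K_k\le\Gamma$. As $K(M_k)\le2K_k+q_k/\eps$, it follows that $\Lambda\le4\Gamma$.

The $D_k$ are martingale differences. Since $|\ip{O_{k-1}}{G_k}|\le\|O_{k-1}\|_{\rm op}\|G_k\|_*\le c_0q_k$, they satisfy $\E D_k^2\le c_0^2\,\E q_k$. Doob's maximal inequality yields
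\begin{equation}\label{eq:energy}
 \E\Lambda\le8E_0+4\kappa Q+8c_0\sqrt Q.
\end{equation}

\emph{Step 2: growth of the weights.} Let $Y_k=x_k/h$ and $V_k=\|Y_k\|^2-2\theta\ip{Y_k}{B_{k-1}}$. We have $Y_{k+1}-Y_k=-b\eps O_k$, so Proposition~\ref{prop:z} gives the identity
\[
 V_{k+1}-V_k=2\ip{Y_k}{-G_k+bR_k}+b^2\eps^2\|O_k\|^2+2b\eps\ip{O_k}{\theta B_k}.
\]
Here $\theta B_k$ equals $\beta M_k$ or $\beta(M_k-G_k)$. By \eqref{eq:K2} and $2|\ip{O_k}{G_k}|\le\eps\|O_k\|^2+q_k/\eps$,
\begin{equation}\label{eq:V}
 V_{k+1}-V_k\le-\frac2h\ip{x_k}{G_k}+c_0\big(2\|Y_k\|+4\eps\big)\,bK(M_k)+q_k.
\end{equation}
Put $L=\log(emT)$. For each sample, $\ip{x_k}{Z_i}=\log(p_y/p_i)\le\log(1/p_i)$, and $p\log(1/p)\le Lp+e^{-L}$ for $p>0$. Hence
\[
-\ip{x_k}{G_k}\le Lq_k+1/T.
\]
Let $\bar Y=\max_{0\le j\le T}\|Y_j\|$, and sum \eqref{eq:V} up to the index attaining this maximum. Using \eqref{eq:Lam} for the cross terms in $V$ at both ends,
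\[
 \bar Y^2\le\bar Y\big(\|Y_0\|+4(\Lambda+\eps)+2c_0\Lambda\big)+4c_0\eps\Lambda+(1+2L/h)(S+1).
\]
Solving this quadratic inequality gives
\begin{equation}\label{eq:Y}
 \bar Y\le C_1\big(\|Y_0\|+\Lambda+\eps\big)+\sqrt{(1+2L/h)(S+1)}.
\end{equation}

\emph{Step 3: progress along the separator.} By Proposition~\ref{prop:z}, \eqref{eq:grad} and \eqref{eq:Lam},
\[
 \gamma S\le\ip{z_T-z_0}{\bar x}+b\sum_{k<T}\|R_k\|\le2\bar Y+2(\Lambda+\eps)+c_0\Lambda.
\]
Insert \eqref{eq:Y}, take expectations, and use Jensen's inequality and \eqref{eq:energy}:
\[
 \gamma Q\le C_2\kappa Q+C_2\big(\|Y_0\|+\eps+E_0\big)+C_2\sqrt{(1+L/h)(Q+1)}.
\]
Condition \eqref{eq:cond} gives $\kappa\le(2/C_0+c_0/C_0^2)\gamma$. Choose $C_0\ge1$ so that $C_2\kappa\le\gamma/2$. By Young's inequality the last term is at most $\gamma(Q+1)/4+C_2^2(1+L/h)/\gamma$. Since $\gamma\le1$,
\[
 Q\le C_3\,\frac{\|Y_0\|+\eps+E_0}{\gamma}+C_3\,\frac{1+L/h}{\gamma^2}.
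\]
Finally, $1/\gamma\le\eps$ and $K_{-1}\le\|B_{-1}\|_*$. For canonical Muon the latter uses $\|B_{-1}\|\le1/b\le\eps$. This proves \eqref{eq:mistakes}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:novikoff}}

\paragraph{Statement.} From the zero state, with $\eps=C_0/\gamma$ and $\alpha\ge\log(emT)/\gamma$, the average expected error of Soft Muon is at most $C'/(\gamma^2T)$.

\begin{proof}
Substitute $f(0)=\log m$ and $b\le1$ in \eqref{eq:mistakes}, and use $\err\le2q$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:last}}

\paragraph{Statement.} Under the assumptions of Theorem~\ref{thm:mistakes}, on a finite dataset $\limsup_k kf(x_k)\le1/(h\gamma^2)$ almost surely. With full batches the loss is eventually strictly decreasing.

\begin{proof}
Let $N$ be the number of samples. For each sample, $\|\nabla\ell\|\le1-p_y\le\ell$. The Hessian of $\ell$ is the covariance of $Z_i$ under $p$, and $Z_y=0$, so its operator norm is also at most $1-p_y$. Furthermore $\ell\le Nf$ and $1-p_y=1-e^{-\ell}\ge\ell(1-\ell)$. Consequently $\log f$ is $1$-Lipschitz, and
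\begin{equation}\label{eq:self}
 \|\nabla^2f\|_{\rm op}\le f,\qquad \gamma f(1-Nf)\le\|\nabla f\|\le f,\qquad\|G_k\|\le Nf(x_k).
\end{equation}
Define
\[
 F_k=f(hz_k),\qquad s_k=\|B_{k-1}\|,\qquad \Phi_k=F_k+s_k^3.
\]
Since $\|hz_k-x_k\|\le hs_k$, we have $|\log(F_k/f(x_k))|\le hs_k\le h/b$. In Steps 1 and 2, implied constants are deterministic and may depend on the dataset and on all parameters of the algorithm.

\emph{Step 1: a local Lyapunov function.} Suppose $\Phi_k\le1$. Proposition~\ref{prop:K} gives $\|R_k\|=O(\|M_k\|^2)=O(s_k^2+F_k^2)$. By \eqref{eq:self}, $\nabla f(hz_k)=\nabla f(x_k)+O(F_ks_k)$. Taylor's formula and Proposition~\ref{prop:z} then give
\begin{equation}\label{eq:taylor}
 F_{k+1}=F_k-h\ip{\nabla f(x_k)}{G_k}+O\big(F_ks_k^2+F_k^3\big).
\end{equation}
Also $s_{k+1}\le\beta s_k+O(F_k)$, so convexity of the cube gives $s_{k+1}^3\le\beta s_k^3+O(F_k^3)$.

When $\Phi_k$ is small, $\|\nabla f(x_k)\|\ge\gamma F_k/2$. The term $O(F_ks_k^2)$ is at most $h\gamma^2F_k^2/16+O(s_k^4)$. Hence there is a deterministic $\rho>0$ such that
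\begin{equation}\label{eq:super}
 \E[\Phi_{k+1}\mid\text{past}]\le\Phi_k-\frac{h\gamma^2}8F_k^2-\frac b2s_k^3\qquad\text{whenever }\Phi_k\le\rho.
\end{equation}

\emph{Step 2: the trajectory is captured.} We have $\sum_{k<T}s_k\le(s_0+\sum_{k<T}q_k)/b$, so Theorem~\ref{thm:mistakes} gives $\sum_{k<T}\E[q(x_k)+s_k]=O(1+\log T)$. By Fatou's lemma, $\liminf_k(q(x_k)+s_k)=0$ almost surely. On a finite dataset $f\to0$ as $q\to0$. Thus $\liminf_k\Phi_k=0$ almost surely.

Fix $\zeta\in(0,1)$ and start from the first time at which $\Phi_k\le\zeta\rho$. By \eqref{eq:super}, the process $\Phi_k$, stopped when it first exceeds $\rho$, is a nonnegative supermartingale. It exceeds $\rho$ with probability at most $\zeta$. On the complementary event, \eqref{eq:super} shows that $\sum_k(F_k^2+s_k^3)<\infty$ almost surely. As $\zeta$ is arbitrary, $F_k\to0$ and $s_k\to0$ almost surely.

\emph{Step 3: the rate.} Fix a trajectory on which these limits hold; constants may now depend on it. Write $f_k=f(x_k)$. Then $M_k\to0$, so $x_{k+1}-x_k\to0$, $f_{k+1}/f_k\to1$ and $F_k/f_k\to1$. Choose $r>1$ with $\beta r<1$. There is $A<\infty$ with
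\begin{equation}\label{eq:slow}
 f_{k-j}\le Ar^jf_k\qquad(0\le j\le k).
\end{equation}
Unrolling the momentum recursion and using \eqref{eq:self} gives $s_k=O(f_k)$. By \eqref{eq:taylor},
\[
 \frac1{F_{k+1}}-\frac1{F_k}=hX_k+o(1),\qquad X_k:=\frac{\ip{\nabla f(x_k)}{G_k}}{f_k^2}.
\]
We always have $|X_k|\le N$. The conditional mean of $X_k$ is $\|\nabla f(x_k)\|^2/f_k^2\ge\gamma^2-o(1)$. The strong law for bounded martingale differences yields $\liminf_k1/(kF_k)\ge h\gamma^2$ almost surely, which is the claimed rate.

\emph{Step 4: monotonicity.} With full batches, \eqref{eq:self} gives $G_{k-j}=G_k+o(f_k)$ for each fixed $j$. By \eqref{eq:slow} and dominated convergence, $B_k=G_k/b+o(f_k)$. The same then holds for $M_k$, and so $x_{k+1}-x_k=-hG_k+o(f_k)$. Therefore
\[
f_{k+1}-f_k=-h\|G_k\|^2+o(f_k^2)\le-(h\gamma^2-o(1))f_k^2,
\]
which is negative for large $k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cycle}}

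\paragraph{Statement.} If $0<b\le c$ and $0\le\eps\le c/\sqrt b$, then for every large $\alpha$ there is a twelve-sample dataset with margin at least $c\sqrt b$ on which the full-batch heavy-ball iteration has an admissible periodic orbit with four errors at every step.

\begin{proof}
Let $n$ be the largest integer with $n\equiv2\pmod4$ and $bn^2\le1/400$. Put $\eta=15\eps$. For $c$ small enough,
\[
n\ge1000,\qquad n\ge\frac1{40\sqrt b},\qquad \eta\le n/10^4.
\]
Write $S(t)=t/\sqrt{t^2+\eta^2}$, with $S=\sign$ if $\eta=0$. For $t\ne0$,
\begin{equation}\label{eq:tail}
 |S(t)-\sign t|\le\frac{\eta^2}{2t^2}.
\end{equation}

\emph{Step 1: the dataset.} Index coordinates by $\mathbb Z/3$, and the four classes by the vectors $t\in\{\pm1\}^3$ with $t_0t_1t_2=1$. For a parameter $\tau\in(0,1/10)$ let
\[
 a^{(j)}=\tfrac15\big((1+\tau)e_j-(1-\tau)e_{j-1}+3e_{j+1}\big),\qquad j\in\mathbb Z/3.
\]
Group $j$ consists of the four samples with feature $\diag(t)a^{(j)}$ and label $t$. All features have squared norm $(11+2\tau^2)/25<1/2$.

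Let $P\in\R^{4\times3}$ have rows $t^\top/2$. Its columns form an orthonormal basis of the vectors with zero sum. At $x=P\diag(w)$, the three numbers $\ip{x}{Z_i}$, $i\neq y$, of any sample in group $j$ are the sums of $a^{(j)}_lw_l$ over the three pairs of coordinates $l$. Up to the factor $1/5$ they are
\begin{equation}\label{eq:pairs}
 \mu_j(w):=(1+\tau)w_j-(1-\tau)w_{j-1},\qquad(1+\tau)w_j+3w_{j+1},\qquad3w_{j+1}-(1-\tau)w_{j-1}.
\end{equation}
Taking $w=(1,1,1)/\sqrt3$ shows that the data have margin $2\tau/(5\sqrt3)$.

If a competing class differs from the label $t$ on the pair of coordinates $J$, the corresponding matrix is $Z=P\diag(t)\mathbf 1_J\,a^{(j)\top}\diag(t)$. Its average over $t$ is $P\diag(\mathbf 1_J)\diag(a^{(j)})$. Its softmax weight at $P\diag(w)$ does not depend on $t$. Hence states of the form
\[
 x_k=\alpha P\diag(w_k),\qquad B_k=-\tfrac1{15}P\diag(u_k)
\]
are preserved, and the iteration becomes
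\begin{equation}\label{eq:reduced}
 u_k=\beta u_{k-1}+g_{\alpha,\tau}(w_k),\qquad w_{k+1}=w_k+S(u_k),
\end{equation}
with $S$ applied to each coordinate. The map $g_{\alpha,\tau}(w)$ is continuous in $(w,\tau)$ and commutes with the shift $(\Pi w)_j=w_{j-1}$. Consider the open set of $(w,\tau)$ where $\mu_j(w)<0$ and the other eight quantities in \eqref{eq:pairs} are positive. There, exactly group $j$ is misclassified, and
\begin{equation}\label{eq:limit}
 g_{\alpha,\tau}(w)\to(1+\tau)e_j-(1-\tau)e_{j-1}\qquad\text{locally uniformly as }\alpha\to\infty.
\end{equation}
We first construct a periodic orbit for the limiting forces \eqref{eq:limit}.

\emph{Step 2: the momentum.} Let $U_k$ be the unique $3n$-periodic solution of
\[
 U_k-\beta U_{k-1}=\begin{cases}1+\tau,&1\le k\le n,\\-(1-\tau),&n<k\le2n,\\0,&2n<k\le3n.\end{cases}
\]
Its mean is $2\tau/(3b)$. Let $v_k=\max\{0,n-|k-n|\}$ for $0\le k\le3n$, extended periodically. In one period $v$ takes the value $0$ exactly $n+1$ times, each of $1,\dots,n-1$ twice, and $n$ once. Its mean is $n/3$. Parametrize
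\[
 \tau=\tfrac32\,b\,(n/3-s),\qquad s\in[n/5,\,3n/10],\qquad\text{so that}\quad bn/20\le\tau\le bn/5.
\]
Then $r_k=U_k-(v_k-s)$ has mean zero, and $|r_k-r_{k-1}|\le b|U_{k-1}|+\tau\le b(n+\|r\|_\infty)$. Thus $\|r\|_\infty\le3nb(n+\|r\|_\infty)$, which gives
\begin{equation}\label{eq:close}
 |U_k-(v_k-s)|\le0.01.
\end{equation}

Consider the net displacement $D=\sum_{k=1}^{3n}S(U_k)$. By \eqref{eq:tail} and \eqref{eq:close},
\begin{equation}\label{eq:sat}
 |S(U_k)-\sign(v_k-s)|\le0.001\qquad\text{if }|v_k-s|\ge n/200.
\end{equation}
At most $n/50+2$ indices in a period violate this condition. Also, $\sum_k\sign(v_k-s)$ is within $2$ of $n-4s$. Hence
\[
|D-(n-4s)|\le0.043n+6\le n/20.
\]
So $D>0$ at $s=n/5$ and $D<0$ at $s=3n/10$. If $\eta>0$, fix by continuity an $s$ with $D=0$. If $\eta=0$, take the half-integer $s=n/4$, for which $D=0$ by \eqref{eq:close} and counting.

\emph{Step 3: the rising and falling phases nearly match.} We claim that
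\begin{equation}\label{eq:Delta}
 \Delta:=\sum_{k=1}^{n-1}\big(S(U_k)-S(U_{2n-k})\big)\qquad\text{satisfies}\qquad|\Delta|\le0.6.
\end{equation}
Both $U_k$ and $U_{2n-k}$ lie within $0.01$ of $k-s$.

Suppose first that $\eta\ge1/7$. The function $S'$ is even and unimodal, is at most $7$, and has integral $2$. By the mean value theorem $|\Delta|\le0.02\sum_kS'(t_k)$, for points $t_k$ that are at least $0.98$ apart. Hence $|\Delta|\le0.02\,(14+2/0.98)<0.6$.

Now suppose that $\eta<1/7$, and let $i$ be an integer nearest to $s$. If $v_k\ne i$, then $U_k$ has the sign of $v_k-i$, and $|U_k|\ge0.49|v_k-i|$. By \eqref{eq:tail}, over one period
\[
 \sum_{k:\,v_k\ne i}|S(U_k)-\sign(v_k-i)|\le\frac{\eta^2}{0.48}\Big(\frac{4\pi^2}6+\frac n{i^2}\Big)\le0.3.
\]
These signs sum to $n-4i$, which has absolute value at least $2$ because $n\equiv2\pmod4$. Since $D=0$, the two remaining terms satisfy $|S(U_i)+S(U_{2n-i})|\ge1.7$. As they lie in $[-1,1]$, they differ by at most $0.3$. In all other terms of $\Delta$ the signs cancel, leaving a total of at most $0.3$. This proves \eqref{eq:Delta}.

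\emph{Step 4: the weights.} Define $W_0=0$ and $W_{k+1}=W_k+S(U_k)$. Since $D=0$, this sequence is $3n$-periodic, and $|W_k|\le3n$. Put $A_k=W_k-W_{k+n}$, so that
\[
A_{k+1}-A_k=S(U_k)-S(U_{k+n}).
\]
By \eqref{eq:close}, this increment is nonpositive for $0\le k<n/2$, nonnegative for $n/2<k<2n$, and nonpositive for $2n<k<3n$. Whatever its sign at $k=n/2$ and $k=2n$, it follows that
\[
 A^*:=\max_{1\le k\le n}A_k=\max\{A_1,A_n\},\qquad\min_{n<k\le3n}A_k=\min\{A_{n+1},A_0\}.
\]
By \eqref{eq:sat}, both $A_0-A_1$ and $A_{n+1}-A_n$ exceed $1.99$. Moreover $A_n-A_1=\Delta$. Thus $A_k\ge A^*+1$ for $n<k\le3n$.

Choose $\omega$ with $2\tau\omega=-A^*-\frac12$, and set
\[
 (w_k)_j=W_{k-jn}+\omega,\qquad(u_k)_j=U_{k-jn}.
\]
Then
\[
\mu_0(w_k)=A_k-A^*-\tfrac12+\tau(W_k+W_{k+n}),
\]
and the last term has absolute value at most $6n\tau<0.01$. So $\mu_0(w_k)$ is negative for $1\le k\le n$ and positive for $n<k\le3n$. By symmetry, $\mu_j(w_k)$ is negative for $jn<k\le(j+1)n$ and positive in the rest of the period.

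It remains to check the other quantities in \eqref{eq:pairs}. Since $s\le0.3n$, \eqref{eq:sat} gives $A_0=-\sum_{k=0}^{n-1}S(U_k)<0$. Hence $A^*\le-1$ and $\omega\ge1/(4\tau)\ge500n$. All coordinates of $w_k$ are therefore within one percent of $\omega$, and those quantities are positive. Thus $(w_k,u_k)$ solves \eqref{eq:reduced} with the limiting forces \eqref{eq:limit}, and all the sign conditions hold strictly.

\emph{Step 5: finite learning rates.} Let $\eta>0$. Let $\mathcal T_{\alpha,\tau}$ denote $n$ steps of \eqref{eq:reduced}, acting on the state $(w_k,u_{k-1})$. Define
\[
 \Psi_\alpha(w,u,\tau')=\Big(\mathcal T_{\alpha,\tau'}(w,u)-(\Pi w,\Pi u),\ \ \ip{w-w_1}{\mathbf 1}\Big)\in\R^7,
\]
where $w_1\in\R^3$ is the iterate from Step 4. On a neighborhood of $(w_1,u_0,\tau)$, the maps $\Psi_\alpha$ converge uniformly to the smooth map $\Psi_\infty$ defined by the forces \eqref{eq:limit}. By construction $\Psi_\infty(w_1,u_0,\tau)=0$.

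The derivative of $\Psi_\infty$ at this point is invertible. Indeed, let $(\dot w,\dot u,\dot\tau)$ lie in its kernel. Since $\beta^nI-\Pi$ is invertible, the momentum equation forces $\dot u=\dot\tau\,\partial_\tau u_0$, the variation of the periodic solution. Summing the three weight equations then gives
\[
\dot\tau\sum_{k=1}^{3n}S'(U_k)\,\partial_\tau U_k=0.
\]
Every term of this sum is positive, so $\dot\tau=0$ and $\dot u=0$. The remaining equations say $\Pi\dot w=\dot w$ and $\ip{\dot w}{\mathbf 1}=0$, so $\dot w=0$.

By stability of the Brouwer degree, $\Psi_\alpha$ has a zero in any prescribed neighborhood of $(w_1,u_0,\tau)$ once $\alpha$ is large. Since \eqref{eq:reduced} commutes with $\Pi$ and $\Pi^3=I$, this zero generates a $3n$-periodic orbit. For a small enough neighborhood it has the same pattern of errors, and $\tau'\ge\tau/2$.

If $\eta=0$, keep $\tau'=\tau$ and the same $w_k$, and let $u_k$ be the periodic solution of the momentum equation in \eqref{eq:reduced}. As $\alpha\to\infty$ it converges to the one in Step 4, whose coordinates are nonzero. For large $\alpha$ the signs are unchanged, so the weight equation still holds.

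In either case the margin is $2\tau'/(5\sqrt3)\ge bn/200\ge\sqrt b/8000$. On a periodic orbit $B_k=\sum_{j\ge0}\beta^jG_{k-j}$, so $\|B_k\|\le1/b$ and every state is admissible.
\end{proof}

\subsection{Proof of Corollary \ref{cor:threshold}}

\paragraph{Statement.} For $0<\gamma\le c_1$, every $\eps\ge C_0/\gamma$ is safe and no $\eps\le c_1/\gamma$ is safe.

\begin{proof}
The first claim follows from Theorem~\ref{thm:last}. For the second, we may assume that the constant of Theorem~\ref{thm:cycle} satisfies $c<1$. Take $c_1=c^2$ and $1-\beta=(\gamma/c)^2\le c$. Then $\eps\le c_1/\gamma=c/\sqrt{1-\beta}$. Theorem~\ref{thm:cycle} provides a dataset with margin $\gamma$ and an admissible orbit on which $f(x_k)\ge\frac13\log2$ for all $k$.
\end{proof}

\end{document}
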